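# Convergence Rates for Side-Channel Security Evaluators without Covering Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Masure, Cassiers, Hendrickx and Standaert showed at TCHES 2023 that the information a softmax model extracts from its profiling traces converges uniformly to its perceived information, whatever the leakage distribution. Their proof carries covering numbers through the softmax and rests on two theorems of Haussler. In this paper, we give a short proof from first principles in which nothing is approximated. We first show that the logarithm of a softmax is, up to an affine map, exactly the acceptance probability of a random test that compares each score with one threshold. The counting argument for binary classifiers then applies unchanged. The resulting bound is smaller than the original one, once a sign misprint in the latter is corrected, and it holds under a weaker hypothesis.

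**Keywords:** Profiled Attacks · Training Information · Uniform Convergence

## 1 Introduction

A profiled side-channel attack starts by fitting a leakage model to measured traces [CRR02]. The Perceived Information (PI) of Renauld *et al.* measures how useful this model is on fresh traces [RSV+11]. Since the PI only bounds the leakage from below [BHM+19], a small value leaves the evaluator in doubt: the device may be secure, or the profiling set may be too small.

Masure *et al.* addressed this doubt with the Training Information (TI), which scores the model on its own profiling set [MCHS23]. Their main result on TI maximizers is their Theorem 5. For $Q$ classes, $N$ traces and bounded scores of pseudo-dimension $d$, it bounds the gap between the two metrics by $\widetilde{\mathcal O}(\sqrt{dQ/N})$, for all models at once and for every leakage distribution. Its proof occupies their Sections B.3 to B.8. It passes from the loss to the score vectors by contraction, then to single scores by a product of covers, and ends by solving an implicit inequality for the accuracy. The two hardest steps, a uniform law of large numbers [Hau92] and a packing theorem [Hau95], are imported.

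For binary classifiers, the analogous bound only requires counting [VC71]. This contrast raises two questions:

1. Can the information metrics be expressed exactly through binary decisions?
2. If so, is counting these decisions enough to recover the whole theorem?

We answer both positively. For the first, Section 3 builds a random test whose acceptance probability is an affine function of the log-likelihood, and which reads one bit from each score. For the second, Section 4 applies the classical counting argument to this test. The proof consists of two lemmas of a few lines each and one chain of inequalities. It imports no result from learning theory.

Table 1 compares it with the original proof, and with the shortest route we know through standard tools, which we describe in Section 1.1.

**Table 1:** Ingredients of three proofs of the uniform bound.

| | [MCHS23] | Rounding route | This work |
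|---|---|---|---|
| Handling of the softmax | Lipschitz bound | Lipschitz bound | identity |
| Approximation of the scores | $L^1$ covers | grid | none |
| Scale to be chosen | yes | yes | none |
| Combinatorial input | packing theorem | Sauer's lemma, all grid levels | Sauer's lemma, one level |
| Hypothesis on the scores | pseudo-dimension | pseudo-dimension | level dimension (weaker) |

Masure *et al.* also derive faster rates from a theorem of Mehta [Meh17] when the true model belongs to the hypothesis class. For completeness, Appendix B proves such rates directly, by a classical method. Their separate results on Gaussian templates and on the hypothetical information are outside our scope.

### 1.1 Related Works

We know of no later proof of this theorem, but standard tools already shorten the original one. One can show that the loss is Lipschitz for the supremum norm, round the scores to a grid, and count the rounded scores [AB02, Ch. 12]. One then multiplies the $Q$ counts as Foster and Rakhlin do [FR19, Lemma 1], symmetrizes, and balances the count against the rounding error. We call this the *rounding route*. Chaining, recently refined by Alon *et al.* [AHMW26], saves logarithmic factors at the price of covers at many scales.

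Our ingredients are individually known. Averaging over level sets is used by Vapnik [Vap98, Ch. 5], by Baraud [Bar16], whose notion of dimension we adopt, and by Portier [Por26], who also combines it with symmetrization of exponential moments. Applied to the loss, these results would require control of the level sets of $\sum_j e^{f_j-f_y}$, whereas the hypothesis only concerns each score $f_j$ separately. Maxima are easier than sums, since their level sets are unions; see, *e.g.*, Attias and Kontorovich [AK24]. We pass from sums to maxima with the Gumbel-max identity, as stated by Hazan and Jaakkola [HJ12]. For two classes, mixture representations of the logarithmic score go back to Schervish [Sch89] and earlier.

What we contribute is the resulting reduction for $Q$ classes (Lemma 1) and its use in place of covering numbers, which we have not seen elsewhere.

## 2 Background

**Notations.** The target $Y$ takes values in $\mathcal Y=\{1,\dots,Q\}$, with $Q\ge2$. The leakage $\boldsymbol L$ takes values in a set $\mathcal L$, which is discrete as in [MCHS23]. Their joint distribution is arbitrary. The profiling set $\mathcal S_N$ consists of $N$ independent copies $Z_i=(Y_i,\boldsymbol L_i)$ of $(Y,\boldsymbol L)$. We write $\log$ for the natural logarithm, and $\eta^-=\max(-\eta,0)$.

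### 2.1 Models and Information Theoretic Metrics

Let $\mathcal F$ be a non-empty class of *scores* $f:\mathcal L\to[-V,V]$, with $V>0$. The hypothesis class $\mathcal H$ consists of the models

$$
\mathsf m_{\boldsymbol f}(y\mid\boldsymbol l)=\sigma(\boldsymbol f(\boldsymbol l))_y,\qquad \boldsymbol f=(f_1,\dots,f_Q)\in\mathcal F^Q,\qquad \sigma(\boldsymbol x)_y=\frac{e^{x_y}}{\sum_je^{x_j}} .
$$

The perceived information of a model and its empirical counterpart are, in bits,

$$
\mathsf{PI}(\mathsf m)=\mathsf H(Y)+\mathbb E\log_2\mathsf m(Y\mid\boldsymbol L),\qquad
\Delta_N^{\mathsf m}=\mathsf H(Y)+\frac1N\sum_{i=1}^N\log_2\mathsf m(Y_i\mid\boldsymbol L_i).
$$

Their suprema over $\mathcal H$ are the *learnable information* $\mathsf{LI}$ and the *training information* $\mathsf{TI}_N$. A *TI maximizer* outputs a model $\widehat{\mathsf m}_N$ attaining the second supremum.

Measurability raises no issue. As $\mathcal L$ is countable, $\mathcal F$ has a countable subset that is dense for pointwise convergence. By dominated convergence, restricting to it changes neither these suprema nor the uniform deviation below. We therefore take $\mathcal F$ countable in Section 4.2.

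### 2.2 The Bound of Masure *et al.*

**Definition 1 (Dimensions).** Points $\boldsymbol l_1,\dots,\boldsymbol l_n$ are *shattered at thresholds* $r_1,\dots,r_n$ if the vector $(\mathbf 1\{f(\boldsymbol l_i)>r_i\})_{i\le n}$ takes all $2^n$ values as $f$ ranges over $\mathcal F$. The *pseudo-dimension* of $\mathcal F$ is the largest $n$ for which such points and thresholds exist. The *level dimension* is defined in the same way, under the constraint $r_1=\dots=r_n$.

The level dimension is the weak VC-major dimension of [Bar16]. By definition, it never exceeds the pseudo-dimension.

**Theorem 1** ([MCHS23, Thm. 5])**.** *Let $\mathcal F$ have pseudo-dimension $d\ge1$, and let $V\ge\frac12$ and $0<\delta\le1$. Put $B=2V+\log Q$ and*

$$
h=\log(eBQ^{3/2})+\frac{\log(ed+1)}d+\frac{\log2}{dQ},\qquad A=dQh+\log\frac1\delta,\qquad \eta=\log\frac{64B^2A}N .
$$

*Then, with probability at least $1-\delta$,*

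$$
\sup_{\mathsf m\in\mathcal H}\bigl|\Delta_N^{\mathsf m}-\mathsf{PI}(\mathsf m)\bigr|\le\epsilon_\star:=8B\sqrt{\frac{A+dQ\,\eta^-/2}{N}} .
$$

*Remark 1.* The printed statement has $\eta$ in place of $\eta^-$. This is a misprint: the derivation in [MCHS23, Sec. B.8] ends with the value $\epsilon_\star$ given here. For $\eta\ge0$, Theorem 1 implies the printed bound. For $\eta<0$, the printed bound can fail, as shown in Appendix A.

## 3 Introducing the Threshold Test

### 3.1 Definition and Rationale

Definition 1 controls comparisons between one score and a threshold. We therefore want to express the log-likelihood through such comparisons only.

**Definition 2 (Threshold test).** A map $\tau:\mathcal Y\times\mathbb R^Q\to\{0,1\}$ is a *threshold test* if there are reals $r_1,\dots,r_Q$ such that $\tau(y,\boldsymbol x)$ is determined by $y$ and the $Q$ bits $\mathbf 1\{x_j>r_j\}$.

The log-likelihood $x_y-\log\sum_je^{x_j}$ has two terms. The first can be read off, on average, by comparing $x_y$ with a uniform threshold. The second is an average of maxima, and a maximum lies below a threshold exactly when all its entries do. A coin will decide which term is tested.

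### 3.2 The Log-Likelihood as an Acceptance Probability

Draw independently a fair coin, a threshold $T$ uniform in $[-V,V]$, and exponential variables $E_1,\dots,E_Q$ of mean $1$. Put $c_j=\log(E_j/\min_kE_k)$ and

$$
\tau(y,\boldsymbol x)=\begin{cases}\mathbf 1\{x_y>T\}&\text{on heads},\\ \mathbf 1\{x_j\le T+c_j\text{ for all }j\}&\text{on tails}.\end{cases}\tag{1}
$$

Every outcome of this draw is a threshold test.

**Lemma 1.** *For all $y\in\mathcal Y$ and $\boldsymbol x\in[-V,V]^Q$,*

$$
\log\sigma(\boldsymbol x)_y=4V\,\mathbb E\,\tau(y,\boldsymbol x)-2V-\log Q .
$$

*Proof.* We have $\Pr(\min_jE_je^{-x_j}>t)=\exp(-t\sum_je^{x_j})$ for $t\ge0$, so this minimum has the law of $E_1/\sum_je^{x_j}$. Taking expected logarithms, which are finite, gives

$$
\mathbb E\max_j(x_j-\log E_j)=\log\sum_je^{x_j}-\mathbb E\log E_1 .
$$

Subtracting the case $\boldsymbol x=0$ shows that $M=\max_j(x_j-c_j)$ has mean $\log\sum_je^{x_j}-\log Q$. Moreover $M\in[-V,V]$, because the $c_j$ are non-negative and one of them is zero. On tails, the test accepts exactly when $M\le T$. Hence

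$$
\mathbb E\,\tau(y,\boldsymbol x)=\frac12\cdot\frac{V+x_y}{2V}+\frac12\cdot\frac{V-\mathbb EM}{2V}=\frac{2V+\log Q+\log\sigma(\boldsymbol x)_y}{4V}.\qquad\square
$$

## 4 Convergence Rate by Counting

We now treat the test as a binary classifier. Section 4.1 counts its behaviors on a sample, Section 4.2 derives the uniform bound, and Section 4.3 checks that this bound implies Theorem 1.

### 4.1 Counting the Patterns of One Score

The next lemma is due to Vapnik and Chervonenkis, Sauer, and Shelah [VC71, Sau72, She72]. We recall Smolensky's proof [Smo97].

**Lemma 2.** *Let $\mathcal F$ have level dimension at most $d$, and let $n\ge d\ge1$. For all $r\in\mathbb R$ and $\boldsymbol l_1,\dots,\boldsymbol l_n\in\mathcal L$, the set $\mathcal C=\{(\mathbf 1\{f(\boldsymbol l_i)>r\})_{i\le n}:f\in\mathcal F\}$ has at most $(en/d)^d$ elements.*

*Proof.* The monomials $\prod_{i\in I}a_i$, for $I\subseteq\{1,\dots,n\}$, span the real functions of $\boldsymbol a\in\mathcal C$. If $|I|>d$, some pattern $\boldsymbol b\in\{0,1\}^I$ never occurs in $\mathcal C$, so $\prod_{i\in I}(a_i+b_i-1)$ vanishes on $\mathcal C$. Expanding this product expresses $\prod_{i\in I}a_i$ through monomials of lower degree. Thus the monomials of degree at most $d$ already span, and

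$$
|\mathcal C|\le\sum_{k\le d}\binom nk\le\Bigl(\frac nd\Bigr)^d\Bigl(1+\frac dn\Bigr)^n\le\Bigl(\frac{en}d\Bigr)^d.\qquad\square
$$

### 4.2 The Uniform Bound

**Theorem 2.** *Let $\mathcal F$ have level dimension at most $d$, and let $N\ge d\ge1$ and $0<\delta\le1$. With probability at least $1-\delta$,*

$$
\sup_{\mathsf m\in\mathcal H}\bigl|\Delta_N^{\mathsf m}-\mathsf{PI}(\mathsf m)\bigr|\le\epsilon:=\frac{4V}{\log2}\sqrt{\frac{2\Lambda}N},\qquad\text{where }\Lambda=dQ\log\frac{2eN}d+\log\frac2\delta .
$$

*Proof.* Draw the test $\tau$ of Equation 1, a second sample $Z'_1,\dots,Z'_N$, and uniform signs $s_1,\dots,s_N$, independently of each other and of $\mathcal S_N$. For $\boldsymbol f\in\mathcal F^Q$, let

$$
v_i(\boldsymbol f)=\tau\bigl(Y_i,\boldsymbol f(\boldsymbol L_i)\bigr)-\tau\bigl(Y_i',\boldsymbol f(\boldsymbol L_i')\bigr)\in\{-1,0,1\}.
$$

By Lemma 1,

$$
X_{\boldsymbol f}:=\frac{N\log2}{4V}\bigl(\Delta_N^{\mathsf m_{\boldsymbol f}}-\mathsf{PI}(\mathsf m_{\boldsymbol f})\bigr)=\mathbb E\Bigl[\sum_iv_i(\boldsymbol f)\Bigm|\mathcal S_N\Bigr].\tag{2}
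$$

Once $\tau$ and both samples are fixed, the vector $\boldsymbol v(\boldsymbol f)$ is determined by comparing each $f_j$ with one threshold on $2N$ traces. By Lemma 2, it takes at most $K=(2eN/d)^{dQ}$ values. Therefore, for every $\lambda>0$,

$$
\begin{aligned}
\mathbb E\sup_{\boldsymbol f}\cosh(\lambda X_{\boldsymbol f})
&\le\mathbb E\sup_{\boldsymbol f}\cosh\Bigl(\lambda\sum_iv_i(\boldsymbol f)\Bigr)\\
&=\mathbb E\sup_{\boldsymbol f}\cosh\Bigl(\lambda\sum_is_iv_i(\boldsymbol f)\Bigr)\\
&\le Ke^{N\lambda^2/2}.
\end{aligned}
$$

The first line is Jensen's inequality applied to Equation 2. The second holds because exchanging $Z_i$ and $Z_i'$ preserves the joint distribution and negates $v_i$. For the third, we bound the supremum by a sum over the at most $K$ values of $\boldsymbol v$, and use $\mathbb E_s\cosh(\lambda\sum_is_iv_i)=\prod_i\cosh(\lambda v_i)\le e^{N\lambda^2/2}$.

Markov's inequality now gives

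$$
\Pr\Bigl(\sup_{\boldsymbol f}|X_{\boldsymbol f}|>N\lambda\Bigr)\le\frac{Ke^{N\lambda^2/2}}{\cosh(N\lambda^2)}\le2Ke^{-N\lambda^2/2},
$$

and the right-hand side equals $\delta$ for $\lambda=\sqrt{2\Lambda/N}$. $\square$

### 4.3 Recovering the Original Statement

Only a comparison of constants remains.

*Proof of Theorem 1.* If $N<d$, then $A>N$ and $\epsilon_\star>8B$. The claim is then trivial, since by Lemma 1 the deviation never exceeds $4V/\log2<3B$.

If $N\ge d$, it suffices to check that $\epsilon\le\epsilon_\star$. By the definition of $\eta$,

$$
\frac{2eN}d=128eB^2Q\cdot\frac A{dQ}\cdot e^{-\eta}.
$$

The first factor is at most $(eBQ^{3/2})^3$, because $e^2BQ^{7/2}\ge e^2(1+\log2)2^{7/2}>128$. For the second we use $\log a\le a/2$. Since $A\ge dQ\log(eBQ^{3/2})+\log(2/\delta)$, we obtain

$$
\Lambda\le3A+\frac A2+dQ\,\eta^-\le\frac72\Bigl(A+\frac{dQ\,\eta^-}2\Bigr).
$$

With $2V\le B$, this gives $\epsilon^2\le\frac{28}{64(\log2)^2}\,\epsilon_\star^2<\epsilon_\star^2$. $\square$

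The convergence of both metrics to the LI [MCHS23, Cor. 6] follows.

**Corollary 1.** *Under the hypotheses of Theorem 2, with probability at least $1-\delta$, a TI maximizer satisfies*

$$
|\mathsf{TI}_N-\mathsf{LI}|\le\epsilon\qquad\text{and}\qquad0\le\mathsf{LI}-\mathsf{PI}(\widehat{\mathsf m}_N)\le2\epsilon .
$$

*Under the hypotheses of Theorem 1, the same holds with $\epsilon_\star$.*

*Proof.* Two functions on $\mathcal H$ that differ by at most $\epsilon$ have suprema that differ by at most $\epsilon$. This gives the first claim. Then $\mathsf{LI}\ge\mathsf{PI}(\widehat{\mathsf m}_N)\ge\mathsf{TI}_N-\epsilon\ge\mathsf{LI}-2\epsilon$. The argument for $\epsilon_\star$ is identical. $\square$

## 5 Discussion and Practical Use

**Usual models.** Polynomials of degree at most $k$ in $D$ time samples have pseudo-dimension at most $\binom{D+k}k$ [AB02, Ch. 11]. Networks with $W$ weights, $L$ layers and a fixed piecewise linear activation have pseudo-dimension $\mathcal O(WL\log W)$ [BHLM19]. For bounded scores, Corollary 1 thus yields the rates $\widetilde{\mathcal O}(\sqrt{QD^k/N})$ and $\widetilde{\mathcal O}(\sqrt{QWL/N})$. These are the general bounds of [MCHS23, Table 1].

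**What is gained.** The prefactor of Theorem 2 is proportional to $V$ instead of $2V+\log Q$, and the condition $V\ge\frac12$ disappears. Corollary 1 also improves the original lower bound on $\mathsf{TI}_N-\mathsf{LI}$ from $-3\epsilon_\star$ to $-\epsilon_\star$.

The weaker hypothesis covers new models as well. Consider the scores $\psi(\boldsymbol w^\intercal\boldsymbol l)$, where both the projection $\boldsymbol w\in\mathbb R^D$ and a non-decreasing response $\psi:\mathbb R\to[-V,V]$ are learned. Their non-trivial level sets are half-spaces, so Theorem 2 applies with $d=D+1$. By contrast, any number of collinear points is shattered at increasing thresholds, so the pseudo-dimension admits no bound in terms of $D$.

## 6 Concluding Remarks

The perceived information of a softmax model with bounded scores is a rescaled success rate of a test that reads one bit per class. Its uniform convergence therefore needs nothing beyond Lemma 1 and the argument for binary classifiers. Since the reduction is exact, any sharper bound on the expected uniform deviation of threshold tests also transfers to the information metrics, by Jensen's inequality. We do not know whether a similar reduction yields the fast rates, because the test has a much larger variance than the log-likelihood ratio of two nearby models.

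## A The Sign of $\eta$

We show that Theorem 1 fails with $\eta$ in place of $\eta^-$, even where the square root is defined. Take $Q=2$, $V=\delta=\frac12$ and $Y$ uniform. Let $\mathcal F$ be the constant scores, so that $d=1$ and $A>9.1$.

The printed bound reads $8B\sqrt{\log(N_0/N)/N}$, where $N_0=64B^2Ae^A>10^7$. It is undefined for $N>N_0$. For $N=\lfloor N_0\rfloor$, it is at most $8B/N<14/N$.

The model with scores $(\frac12,-\frac12)$ has deviation $|S-N/2|/(N\log2)$, where $S$ is binomial with parameters $(N,\frac12)$. Each value of $S$ has probability at most $1/\sqrt N$. So the printed bound holds with probability at most $28/\sqrt N<0.01$, instead of at least $\frac12$.

## B Proof of the Fast Rates

This appendix is independent of Sections 3 and 4, and measures information in nats. It uses the classical Hellinger affinity method [BC91, Zha06], with a known comparison between the Kullback–Leibler and Hellinger divergences [BM98]. We claim no novelty for it.

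Assume that the true conditional distribution $\mathsf p$ belongs to $\mathcal H$, so that $\mathsf{LI}=\mathsf{PI}(\mathsf p)$ is the mutual information. Write $g_{\mathsf m}=\log(\mathsf m/\mathsf p)$ and

$$
\Gamma=\bigl(\mathsf{LI}-\mathsf{PI}(\widehat{\mathsf m}_N)\bigr)+\bigl(\mathsf{TI}_N-\Delta_N^{\mathsf p}\bigr).
$$

Both terms are non-negative, and $\mathbb E\,\Gamma$ is the expected gap between the TI and the PI.

**Proposition 1.** *Suppose that $g_{\mathsf m}\ge-b$ for all $\mathsf m\in\mathcal H$. Let $\mathcal H_0\subseteq\mathcal H$ be a finite set such that every $g_{\mathsf m}$ is uniformly within $r$ of some $g_{\mathsf m_0}$ with $\mathsf m_0\in\mathcal H_0$. Then, with probability at least $1-\delta$,*

$$
\Gamma\le\frac{2(2+b)}N\log\frac{|\mathcal H_0|}\delta+(3+b)r .
$$

*Proof.* For $u\ge-b$ and $a=1-e^{u/2}$, we have

$$
e^u-1-u=a^2+2\int_0^a\frac{t\,\mathrm dt}{1-t}\le(2+b)a^2 .
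$$

Indeed, for $a\le0$ the integral is at most $a^2/2$. For $a>0$ it equals $a^2/2+a^2\sum_{k\ge1}a^k/(k+2)$, and this series is at most $-\log(1-a)\le b/2$.

Let $R(\mathsf m)=\mathsf{LI}-\mathsf{PI}(\mathsf m)=-\mathbb E\,g_{\mathsf m}$. As $\mathbb E\,e^{g_{\mathsf m}}=1$, averaging the inequality at $u=g_{\mathsf m}$ gives $R(\mathsf m)\le2(2+b)(1-\mathbb E\,e^{g_{\mathsf m}/2})$. By independence and $1-x\le e^{-x}$, the variable

$$
G(\mathsf m)=R(\mathsf m)+\frac{2+b}N\sum_ig_{\mathsf m}(Z_i)\qquad\text{satisfies}\qquad\mathbb E\exp\frac{N\,G(\mathsf m)}{2(2+b)}\le1 .
$$

By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $G\le\frac{2(2+b)}N\log(|\mathcal H_0|/\delta)$ on $\mathcal H_0$. Passing from $\mathcal H_0$ to $\mathcal H$ costs at most $(3+b)r$. Finally $\Gamma\le G(\widehat{\mathsf m}_N)$. $\square$

For a finite class, take $r=0$ and integrate the tail. This gives $\mathbb E\,\Gamma\le2(2+b)(\log|\mathcal H|+1)/N$, the rate of the expectation bound in [MCHS23, Prop. 3] with a different constant.

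Suppose instead that $\log\mathsf m(y\mid\boldsymbol l)$ is $U$-Lipschitz in a parameter ranging over a subset of $\mathbb R^P$ of diameter at most $\rho$. By a volume comparison, a maximal $\frac1{UN}$-separated set of parameters has at most $(1+2U\rho N)^P$ elements, and it allows $r=1/N$. Whenever $b\ge\frac23$ and $U\rho N\ge1$, Proposition 1 then gives

$$
\Gamma\le\frac{8b}N\Bigl(P\log(16U\rho N)+\log\frac1\delta\Bigr),
$$

which implies the bound of [MCHS23, Thm. 9] in that range.
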